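\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\calP}{\mathcal P}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\EP}{\E_{\calP}}
\newcommand{\CP}{C_{\calP}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\aswto}{\stackrel{a.s.w.}{\to}}
\newcommand{\dd}{\,\mathrm d}

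\title[Critical H\"older exponents for linear statistics]{Critical H\"older exponents for linear statistics of random permutations induced by Chinese restaurant processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy

\begin{abstract}
We study linear statistics of the eigenvalues of the permutation matrices induced by the Chinese restaurant process with $\alpha\in(0,1)$ and $\theta>-\alpha$. The statistics are centered at their conditional mean given the asymptotic frequencies and divided by $n^{\alpha/2}$. Garza and Wang proved a functional central limit theorem that covers Lipschitz test functions. We determine for which $\gamma\in(0,1)$ it extends to all $\gamma$-H\"older test functions. The annealed central limit theorem extends if and only if $\gamma>(2-\alpha)/4$, the quenched one if and only if $\gamma>\max\{(2-\alpha)/3,(3-2\alpha)/4\}$, and the functional one in $D([0,1])$ if and only if $\gamma>(2-\alpha)/2$. Counterexamples are constructed at the three critical exponents. Strictly below the first one, we construct test functions with non-Gaussian limits on a larger scale.
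\end{abstract}

\maketitle

\section{Introduction}

The spectrum of a permutation matrix is determined by its cycle counts, and limit theorems for its eigenvalues usually start from this fact. Wieand \cite{wieand} studied the number of eigenvalues in an arc for uniform permutations. Ben Arous and Dang \cite{BD} treated general linear statistics under Ewens measures, and showed that the fluctuations for a test function $f$ are governed by the errors of its Riemann sums,
\begin{equation}\label{eq:aj}
a_j(f):=\sum_{k=0}^{j-1}f\Big(\frac kj\Big)-j\int_0^1f(x)\dd x,\qquad j\in\N.
\end{equation}

Our subject is the sequence of $(\alpha,\theta)$-permutations induced by the Chinese restaurant process \cite{pitman}. Except in Section \ref{sec:ewens}, we assume
\[
\alpha\in(0,1)\quad\mbox{and}\quad\theta>-\alpha.
\]
Let $S_n(f)$ be the sum of $f(x)$ over the eigenvalues $e^{2\pi\mathrm ix}$, $x\in[0,1)$, of the $n$-th matrix, and let $\calP$ be the $\sigma$-algebra of the asymptotic frequencies of the cycles. Garza and Wang \cite{GW,GWkarlin} proved that, conditionally on $\calP$, the process
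\begin{equation}\label{eq:X}
X_n^f(t):=\frac{S_{\floor{nt}}(f)-\E(S_{\floor{nt}}(f)\mid\calP)}{n^{\alpha/2}},\qquad t\in[0,1],
\end{equation}
has a Gaussian limit, provided that $|a_{i+j}(f)-a_i(f)|\le Cj^\beta$ for some $\beta<\alpha^2/2$. They left open how this hypothesis is related to the regularity of $f$ \cite[Section 4]{GW}. It holds for Lipschitz functions, but for each $\gamma<1$ it fails for some $f$ in the H\"older class $C^\gamma$ (Remark \ref{rem:GW}).

The main contribution of this paper is to find exactly how far their theorem extends in the H\"older scale. The answer depends on the mode of convergence. Set
\begin{equation}\label{eq:exponents}
\gamma_1:=\frac{2-\alpha}4\quad<\quad\gamma_2:=\max\Big\{\frac{2-\alpha}3,\frac{3-2\alpha}4\Big\}\quad<\quad\gamma_3:=\frac{2-\alpha}2.
\end{equation}
Theorems \ref{thm:positive} and \ref{thm:negative} show that, for $\gamma\in(0,1)$, the process \eqref{eq:X} converges for every $f\in C^\gamma$
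\begin{enumerate}[(i)]
\item in annealed (unconditional) finite-dimensional distributions, if and only if $\gamma>\gamma_1$;
\item in quenched finite-dimensional distributions (almost surely, given $\calP$), if and only if $\gamma>\gamma_2$;
\item in the quenched sense in $D([0,1])$, if and only if $\gamma>\gamma_3$;
\item in the quenched sense in $L^q([0,1])$, $1\le q<\infty$, if and only if $\gamma>\max\{\gamma_1,\gamma_3-1/q\}$.
\end{enumerate}
For $\gamma<\gamma_1$, a change of normalization does not rescue the quenched Gaussian limit. For each $\beta\in(\alpha/2,1-2\gamma)$ we construct $f\in C^\gamma$ with an explicit non-Gaussian limit on the scale $n^\beta$, and the bound $1-2\gamma$ cannot be increased (Theorem \ref{thm:nonGauss}).

There are three exponents for the following reason. Consider a long cycle, of length about $m$. The law of its length is spread over an order of $m$ values. Given $\calP$, it is spread over an order of $\sqrt m$ values. As time evolves, the length visits every single value. So the three modes see the mean square of $a_j(f)$ over windows of $H=m$, $\sqrt m$ and $1$ indices near $m$. For these windows, the largest possible root mean square over periodic functions in the unit ball of $C^\gamma$ turns out to be
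\begin{equation}\label{eq:window}
m^{1-\gamma+o(1)}H^{-\min\{\gamma,1/2\}}.
\end{equation}
Comparing \eqref{eq:window} with $m^{\alpha/2}$ gives \eqref{eq:exponents}. For the two long windows, the extremal functions are Rudin--Shapiro polynomials when $\gamma\ge1/2$, and sums of narrow bumps at rational points when $\gamma<1/2$. This is why the formula for $\gamma_2$ changes at $\alpha=1/2$. The non-Gaussian examples come from an interpolation theorem: if $\beta\ge0$ and $\beta+2\gamma<1$, then \emph{every} sequence of order $O(j^\beta)$ equals $(a_j(f))_{j\in\N}$ for some $f\in C^\gamma$ (Theorem \ref{thm:interp}).

\begin{remark}
Several limit theorems for this model have appeared since \cite{GW,GWkarlin}. Wang \cite{wang} studied the number of cycles, Bercu and Favaro \cite{BF} the self-normalized cycle counts in $\ell^2$, Garza and Wang \cite{GWsecond} the number of cycles of one growing length, and Maller and Shemehsavar \cite{MS} weights of the form $h(j/n)$. To our knowledge, H\"older test functions have not been treated. As a tool we prove the functional limit theorem for weights $O(j^\beta)$ with $\beta<\alpha/2$, a range suggested in \cite[Section 3.1]{GW}. Combined with the classical bound $a_j(f)=O(j^{1-\gamma})$, this reaches only the largest exponent $\gamma_3$.
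\end{remark}

Individual Riemann sums have a long history in numerical analysis. The case $H=1$ of \eqref{eq:window} is classical, and so is the use of Jackson's theorem and Poisson summation in this context; see \cite{RS} and \cite[Section 3]{BD}. For the role of M\"obius inversion, and for functions whose Riemann sums are all exact, see Loxton and Sanders \cite{LS}. The spacing of fractions that we exploit is familiar from the large sieve. On the probabilistic side, we follow \cite{GW} in passing to Karlin's urn model \cite{karlin}, and we use their theorem for bounded weights. Poissonization, symmetrization and chaining are standard tools.

The paper is organized as follows. Section \ref{sec:CRP} recalls the model. Section \ref{sec:weighted} contains the estimates for weighted sums of cycle counts, and Section \ref{sec:riemann} those for Riemann sums. The critical exponents are established in Section \ref{sec:linear}, and the non-Gaussian limits in Section \ref{sec:nonGauss}.

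\section{Chinese restaurant processes}\label{sec:CRP}

Start with the permutation of $\{1\}$. Given a permutation of $\{1,\dots,n\}$ with $k$ cycles, the element $n+1$ forms a new cycle with probability $(\theta+k\alpha)/(n+\theta)$. It is inserted at a uniform position of a given cycle of length $j$ with probability $(j-\alpha)/(n+\theta)$. Let $C_{n,j}$ be the number of $j$-cycles at step $n$.

We need the following facts from \cite[Chapters 2 and 3]{pitman}. The cycles have asymptotic frequencies, which we rank as $P_1\ge P_2\ge\cdots>0$. They sum to one and generate $\calP$. Almost surely $iP_i^\alpha\to\kappa^2$, where $\kappa\in(0,\infty)$ and $\Gamma(1-\alpha)\kappa^2$ is the $\alpha$-diversity. Consequently
\begin{equation}\label{eq:count}
\sum_{i=1}^\infty\min\{1,xP_i\}\le\CP x^\alpha,\qquad x>0.
\end{equation}
Here and below, $\CP$ and $c_\calP$ are $\calP$-measurable constants in $(0,\infty)$, while $C$ and $c$ are deterministic. All may change from line to line and depend on fixed parameters. A size-biased pick from the frequencies has the beta$(1-\alpha,\theta+\alpha)$ law, so for $h\ge0$,
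\begin{equation}\label{eq:structural}
\E\sum_{i=1}^\infty h(P_i)=C\int_0^1h(p)p^{-1-\alpha}(1-p)^{\theta+\alpha-1}\dd p.
\end{equation}
Write $\PP_\calP$ and $\EP$ for conditioning on $\calP$. By Kingman's representation, under $\PP_\calP$ the cycle lengths evolve as the nonzero counts $K_{n,i}$, $i\in\N$, obtained by throwing $n$ balls independently into urns with probabilities $P_i$.

For real weights $a=(a_j)_{j\in\N}$, with $a_0:=0$, put
\[
S_n^a:=\sum_{j=1}^na_jC_{n,j}=\sum_{i=1}^\infty a_{K_{n,i}},\qquad X_n^a(t):=\frac{S^a_{\floor{nt}}-\EP S^a_{\floor{nt}}}{n^{\alpha/2}}.
\]
A $j$-cycle contributes the $j$-th roots of unity to the spectrum. Hence $S_n(f)=S_n^{a(f)}+n\int_0^1f$ and $X_n^f=X_n^{a(f)}$.

Let $N$ be a standard Poisson process on an auxiliary space $(\Omega',\PP')$. Let $\mathcal M_\alpha$ be a Gaussian random measure with control measure $\alpha r^{-1-\alpha}\dd r\dd\PP'$, independent of $\calP$. The limit process of \cite{GW} is
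\[
\calZ^a(t):=\int_{\R_+\times\Omega'}\big(a_{N(rt)}-\E'a_{N(rt)}\big)\dd\mathcal M_\alpha.
\]
It is well defined, with variance $t^\alpha\sigma^2(a)$, whenever the following quadratic form is finite:
\begin{equation}\label{eq:sigma}
\sigma^2(a):=\int_0^\infty\Var(a_{N(r)})\,\alpha r^{-1-\alpha}\dd r\le\alpha\sum_{j=1}^\infty a_j^2\frac{\Gamma(j-\alpha)}{j!}\le C\sum_{j=1}^\infty\frac{a_j^2}{j^{1+\alpha}}.
\end{equation}
We write $\calZ^f$ and $\sigma^2(f)$ when $a=a(f)$. Quenched, or almost sure weak, convergence is denoted by $\aswto$. It means that the conditional laws given $\calP$ converge weakly almost surely. The space $D([0,1])$ carries the $J_1$ topology. We use the following special case of \cite[Theorem 3.1]{GW}, which rests on \cite{GWkarlin}.

\begin{theorem}[Garza and Wang]\label{thm:GW}
If $a$ is bounded, then $\calZ^a$ has a continuous version and $X_n^a\aswto\kappa\calZ^a$ in $D([0,1])$.
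\end{theorem}

\section{Limit theorems for weighted sums of cycle counts}\label{sec:weighted}

Write $\pi_j(x):=e^{-x}x^j/j!$. Stirling's formula gives $\pi_j(x)\le\pi_j(j)\le(j+1)^{-1/2}$. As the mode is $\floor x$, also $\max_j\pi_j(x)\le x^{-1/2}$. Set $\Omega_\rho:=\{\rho\le P_1\le1-\rho\}$, so that $\PP(\Omega_\rho)\to1$ as $\rho\downarrow0$.

To Poissonize, we throw the balls at the arrival times $T_1<T_2<\cdots$ of an independent standard Poisson process. Given $\calP$, the urn counts $N_i(t)$ are then independent Poisson processes with rates $P_i$.

\begin{lemma}\label{lem:moment}
Let $q\ge2$, $I\subset\N$ and $w_j(n):=\sum_{i\in I}\pi_j(nP_i)$. On $\Omega_\rho$,
\[
\EP\Big|\sum_{i\in I}(a_{K_{n,i}}-\EP a_{K_{n,i}})\Big|^q\le C_{q,\rho}\Big[\Big(\sum_ja_j^2w_j(n)\Big)^{q/2}+\sum_j|a_j|^qw_j(n)\Big].
\]
\end{lemma}

\begin{proof}
Treating $I\cap\{1\}$ and $I\setminus\{1\}$ separately, we may assume $P_I:=\sum_{i\in I}P_i\le1-\rho$. The vector $(K_{n,i})_i$ has the law of $(N_i(n))_i$ conditioned to have sum $n$. So at a point whose coordinates sum to $k\le n$, the law of $(K_{n,i})_{i\in I}$ has density
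\[
\frac{\pi_{n-k}(n(1-P_I))}{\pi_n(n)}\le C\rho^{-1/2}
\]
with respect to the law of $(N_i(n))_{i\in I}$. Rosenthal's inequality for the independent variables $a_{N_i(n)}$ now gives the stated bound with the centering $\sum_{i\in I}\EP a_{N_i(n)}$. Replacing a constant centering by the mean costs at most a factor $2^q$.
\end{proof}

For $q\in[2,\infty)$ and integers $1\le H\le m$, introduce
\[
A_q(a;m,H):=\max_{J\subset[m,2m)\cap\N,\ |J|\le H}\Big(\frac1H\sum_{j\in J}|a_j|^q\Big)^{1/q}.
\]

\begin{lemma}\label{lem:block}
Fix $q\ge2$ and $\epsilon>0$. For all $n,m\in\N$, $t\in[0,1]$ and $a$ supported in $[m,2m)$,
\begin{align}
\E\big(X_n^a(t)^2;\Omega_\rho\big)&\le C_\rho\,m^{-\alpha}A_2(a;m,m)^2,\label{eq:b1}\\
\EP X_n^a(t)^2&\le\CP\,m^{-\alpha}A_2(a;m,\floor{\sqrt m})^2,\label{eq:b2}\\
\EP\|X_n^a\|_\infty&\le\CP\,m^{\epsilon-\alpha/2}A_2(a;m,1),\label{eq:b3}\\
\EP\|X_n^a\|_{L^q}^q&\le\CP\,m^{-q\alpha/2}A_q(a;m,m)^q.\label{eq:b4}
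\end{align}
\end{lemma}

\begin{proof}
We may assume $m\le n$, since otherwise $X_n^a=0$. Throughout, $k\le n$, and Lemma \ref{lem:moment} is applied with $I=\N$.

\emph{Proof of \eqref{eq:b1}.} On $\Omega_\rho$ all frequencies are at most $1-\rho$. Thus \eqref{eq:structural} gives
\[
\E(w_j(k);\Omega_\rho)\le C_\rho\int_0^\infty\pi_j(kp)p^{-1-\alpha}\dd p\le C_\rho n^\alpha j^{-1-\alpha},
\]
and it remains to apply Lemma \ref{lem:moment} with $q=2$.

\emph{Proof of \eqref{eq:b2}.} Let $H=\floor{\sqrt m}$. Suppose that numbers $u_j$, $m\le j<2m$, satisfy $0\le u_j\le B/H$ and $\sum_ju_j\le B$. Then $\sum_ja_j^2u_j\le BA_2(a;m,H)^2$, because the sum is largest when mass $B/H$ is put on each of the $H$ largest $a_j^2$. For $u_j=\pi_j(x)$ we may take $B=1$. Since $\pi_j(x)=(x/j)\pi_{j-1}(x)$, we may also take $B=x/m$. Put $x=kP_i$, sum over $i$, and use \eqref{eq:count} and Lemma \ref{lem:moment}.

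\emph{Proof of \eqref{eq:b3}.} Let $\widetilde S(t):=\sum_ia_{N_i(t)}$, $v(t):=\EP\widetilde S(t)$ and $\Theta:=\sup_{t\le2n}|\widetilde S(t)-v(t)|$. The event $\{T_n\le2n\}$ has probability at least $1/2$, and on it $\max_{k\le n}|S_k^a-v(T_k)|\le\Theta$. The sequences $(T_k)$ and $(S_k^a)$ are independent. So with $c_k:=\EP(v(T_k)\mid T_n\le2n)$, Jensen's inequality gives $\EP\max_{k\le n}|S_k^a-c_k|\le2\EP\Theta$. Recentering and then symmetrizing with independent uniform signs $\varepsilon_i$, we obtain
\begin{equation}\label{eq:symm}
\EP\max_{k\le n}|S_k^a-\EP S_k^a|\le4\EP\Theta\le8\EP\sup_{t\le2n}|\Xi(t)|,\qquad\Xi(t):=\sum_i\varepsilon_ia_{N_i(t)}.
\end{equation}

Condition on the Poisson processes. Set $L:=\#\{i:N_i(2n)\ge m\}$ and $A:=\max_j|a_j|$. If $L=0$ then $\Xi=0$ on $[0,2n]$, so assume $L\ge1$. We have
\[
\Xi(t)=\sum_{j=m}^{2m}(a_j-a_{j-1})\Xi_j(t),\qquad\Xi_j(t):=\sum_i\varepsilon_i\ind{N_i(t)\ge j}.
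\]
On $[0,2n]$, each $\Xi_j$ is a time-changed simple random walk with at most $L$ steps. Mark time $0$, and for each $j$ mark the time of every $\lceil L/m^2\rceil$-th step of $\Xi_j$. There are at most $3m^3$ marks. They cut $[0,2n]$ into intervals, each containing exactly one mark, at its left end. After the left end $s$ of such an interval $U$, each $\Xi_j$ makes at most $L/m^2$ steps in $U$. The inequalities of Khintchine and Doob give, for $r\ge2$,
\[
\Big\|\sup_{t\in U}|\Xi(t)|\Big\|_r\le\|\Xi(s)\|_r+2A\sum_{j=m}^{2m}\Big\|\sup_{t\in U}|\Xi_j(t)-\Xi_j(s)|\Big\|_r\le C_rA\sqrt L,
\]
where the norms are taken over the signs. Hence the conditional mean of $\sup_{t\le2n}|\Xi(t)|$ is at most $C_r(3m^3)^{1/r}A\sqrt L$. Markov's inequality and \eqref{eq:count} give $\EP L\le\CP(n/m)^\alpha$. Take $r\ge3/\epsilon$ and use \eqref{eq:symm}.

\emph{Proof of \eqref{eq:b4}.} In the same way $\sum_{j\ge m}w_j(k)\le\CP(n/m)^\alpha$. Since $n/m\ge1$, Lemma \ref{lem:moment} and H\"older's inequality give
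\[
\EP|S_k^a-\EP S_k^a|^q\le\CP(n/m)^{\alpha(q/2-1)}\sum_j|a_j|^qw_j(k).
\]
For $p\le1$ and $s\in[k,k+1]$ we have $\pi_j(kp)\le e\pi_j(sp)$. So for $j\ge m$,
\[
\frac1n\sum_{k=0}^{n-1}\pi_j(kp)\le\frac en\int_0^n\pi_j(sp)\dd s=\frac e{np}\sum_{l>j}\pi_l(np)\le\frac em\sum_{l\ge j}\pi_l(np)\le\frac em\min\Big\{1,\frac{np}m\Big\}.
\]
Thus $n^{-1}\sum_{k<n}w_j(k)\le\CP m^{-1}(n/m)^\alpha$, and \eqref{eq:b4} follows.
\end{proof}

\begin{proposition}\label{prop:CLT}
Let $\beta\in[0,\alpha/2)$ and $q\in[2,\infty)$. Each hypothesis below implies $\sigma^2(a)<\infty$.
\begin{enumerate}[(i)]
\item If $A_2(a;m,m)=O(m^\beta)$, then the conditional finite-dimensional laws of $X_n^a$ given $\calP$ converge in probability to those of $\kappa\calZ^a$. In particular the annealed ones converge.
\item If $A_2(a;m,\floor{\sqrt m})=O(m^\beta)$, then $X_n^a\aswto\kappa\calZ^a$ in finite-dimensional distributions.
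\item If $a_j=O(j^\beta)$, then $\calZ^a$ has a continuous version and $X_n^a\aswto\kappa\calZ^a$ in $D([0,1])$.
\item If $A_q(a;m,m)=O(m^\beta)$, then $\calZ^a$ has a version in $L^q([0,1])$ and $X_n^a\aswto\kappa\calZ^a$ in that space.
\end{enumerate}
\end{proposition}

\begin{proof}
Each hypothesis implies the one in (i). Let $a^{(m)}$ be the restriction of $a$ to $[m,2m)$, where $m$ runs over the powers of two. Fix $0<\delta<\alpha/2-\beta$. By \eqref{eq:sigma}, $\sigma(a^{(m)})\le Cm^{-\delta}$. So $\sigma(a)<\infty$, and $\calZ^a(t)=\sum_m\calZ^{a^{(m)}}(t)$ almost surely and in $L^2$ for each $t$.

Theorem \ref{thm:GW} applies to the truncation $\sum_{m<M}a^{(m)}$. By \eqref{eq:b1} in case (i), and by \eqref{eq:b2} in case (ii), truncation changes $X_n^a(t)$ by $O(M^{-\delta})$ uniformly in $n$, in $L^2(\Omega_\rho,\PP)$ and in $L^2(\PP_\calP)$ respectively. Use the triangle inequality for the bounded Lipschitz distance between conditional laws, and let $n\to\infty$, then $M\to\infty$, then $\rho\to0$. This proves (i) and (ii).

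In cases (iii) and (iv), let $\|\cdot\|$ be the uniform norm and the $L^q$ norm respectively. Lemma \ref{lem:block} gives $\sup_n\EP\|X_n^{a^{(m)}}\|\le\CP m^{-\delta}$. The space $D([0,1])$ embeds continuously in $L^q([0,1])$. So Theorem \ref{thm:GW} and Fatou's lemma, applied at one typical realization of the frequencies, give $\E\|\calZ^{a^{(m)}}\|\le Cm^{-\delta}$. The series $\sum_m\calZ^{a^{(m)}}$ therefore converges almost surely in norm, which provides the required version. The same truncation argument concludes the proof.
\end{proof}

\section{Riemann sums of H\"older functions}\label{sec:riemann}

For $\gamma\in(0,1)$, let $C^\gamma$ be the space of real functions on $[0,1]$ with
\[
\|f\|_{C^\gamma}:=\|f\|_\infty+\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^\gamma}<\infty.
\]
If $f(0)=f(1)$, we call $f$ periodic and view it as a function on $\R/\Z$. Note that $|a_j(f)|\le2j\|f\|_\infty$, and that $a(f)$ is bounded when $f$ is Lipschitz. Let $\tau$, $\varphi$ and $\mu$ be the divisor, Euler and M\"obius functions. We use the standard bounds $\tau(j)=O(j^\epsilon)$ and $j/\varphi(j)=O(j^\epsilon)$, valid for all $\epsilon>0$.

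We begin with the upper bound in \eqref{eq:window}.

\begin{proposition}\label{prop:upper}
Let $q\in[2,\infty)$ and $\epsilon>0$. For all periodic $f\in C^\gamma$ and $1\le H\le m$,
\[
A_q(a(f);m,H)\le C\|f\|_{C^\gamma}\,m^{1-\gamma+\epsilon}H^{-\min\{\gamma,1/q\}}.
\]
\end{proposition}

\begin{proof}
Assume $\|f\|_{C^\gamma}=1$. By Jackson's theorem, there are trigonometric polynomials $Q_l$ of degree less than $2^lm$ with $\|f-Q_l\|_\infty\le C(2^lm)^{-\gamma}$. Choose $L$ with $H\le2^L<2H$, and write
\[
f=Q_0+\sum_{l=1}^L(Q_l-Q_{l-1})+(f-Q_L).
\]
For $m\le j<2m$ we have $a_j(Q_0)=0$ and $|a_j(f-Q_L)|\le Cm^{1-\gamma}H^{-\gamma}$.

Consider $u=Q_l-Q_{l-1}$ and $K=2^l$, so that $\|u\|_\infty\le C(Km)^{-\gamma}$. In terms of Fourier coefficients, $a_j(u)=j\sum_{0<|k|<K}\widehat u(jk)$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\sum_{m\le j<2m}a_j(u)^2\le8m^2K\sum_{0<|r|<2m^2}\tau(|r|)|\widehat u(r)|^2\le Cm^{2+\epsilon}K\|u\|_\infty^2.
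\]
Together with $|a_j(u)|\le4m\|u\|_\infty$, this yields
\[
A_q(a(u);m,H)\le Cm^{1-\gamma+\epsilon/2}(K/H)^{1/q}K^{-\gamma}.
\]
For $1\le K\le2H$ we have $(K/H)^{1/q}K^{-\gamma}\le2H^{-\min\{\gamma,1/q\}}$. Summing over the $O(\log(2m))$ values of $l$ completes the proof.
\end{proof}

The matching lower bound has no factor $m^{-\epsilon}$. This will allow counterexamples at the critical exponents themselves. Fix a Lipschitz function $\psi$ on $\R$, supported in $[-1,1]$, with $\psi(0)=1$ and $\int\psi=0$.

\begin{proposition}\label{prop:lower}
There is $c>0$ such that the following holds for all large $m$ and $\floor{\sqrt m}\le H\le m$. Put $J:=\{m+1,\dots,m+H\}$. Let $\Lambda:=m$ if $\gamma\ge1/2$, and $\Lambda:=mH$ if $\gamma<1/2$. Then there are a periodic Lipschitz function $g$ and a set $G\subset J$ of at least $H/5$ odd integers such that
\begin{gather}
\|g\|_\infty\le\Lambda^{-\gamma},\qquad\|g'\|_\infty\le\Lambda^{1-\gamma},\label{eq:scale}\\
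a_j(g)=0\mbox{ for even }j\in J,\qquad|a_j(g)|\ge cm^{1-\gamma}H^{-\min\{\gamma,1/2\}}\mbox{ for }j\in G.\label{eq:large}
\end{gather}
\end{proposition}

\begin{proof}
Note that no element of $J$ divides another.

Suppose $\gamma\ge1/2$, and let $G$ consist of all odd elements of $J$. The Rudin--Shapiro signs $s_l=\pm1$ satisfy $|\sum_{l<h}s_le^{\mathrm ilx}|\le5\sqrt h$ for all $h$ and $x$ \cite{rudin}. As $G$ is an arithmetic progression, there are signs such that
\[
g(x):=c'm^{-\gamma}H^{-1/2}\sum_{j\in G}\pm\cos(2\pi jx)
\]
satisfies $\|g\|_\infty\le5c'm^{-\gamma}$. For small $c'$, Bernstein's inequality gives \eqref{eq:scale}. For $j\in J$ we have $|a_j(g)|=c'jm^{-\gamma}H^{-1/2}\ind{j\in G}$, which gives \eqref{eq:large}.

Suppose $\gamma<1/2$, and put $\delta:=1/(64mH)$. Let $E_j$ be the set of points $k/j\in\R/\Z$ at distance greater than $2\delta$ from all points $k'/j'$ with $j'\in J\setminus\{j\}$. On $\R/\Z$ define
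\[
g(x):=c'\Lambda^{-\gamma}\sum_{j\in J\text{ odd}}\ \sum_{y\in E_j}\psi\Big(\frac{x-y}\delta\Big).
\]
The bumps have disjoint supports, so \eqref{eq:scale} holds for small $c'$. Each bump has mean zero, and its support contains no fraction with denominator in $J$ other than its center. Hence $a_j(g)=0$ for even $j\in J$, and $a_j(g)=c'\Lambda^{-\gamma}|E_j|$ for odd $j\in J$.

It remains to bound $|E_j|$ from below. A reduced fraction $k/j$ is never equal to a fraction $k'/j'$ with $j'\in J\setminus\{j\}$. The map $(k,k')\mapsto k/j-k'/j'$ from $\Z/j\Z\times\Z/j'\Z$ onto $\lcm(j,j')^{-1}\Z/\Z$ is $\gcd(j,j')$-to-one. So at most $4\delta jj'$ pairs $(k,k')$ give a distance in $(0,2\delta]$. Therefore
\[
|E_j|\ge\varphi(j)-16\delta m^2H=\varphi(j)-m/4.
\]
Let $h\ge(H-1)/2$ be the number of odd elements of $J$. We have $1-\varphi(j)/j\le\sum_{p\mid j}1/p$, with $p$ prime. So the average of $1-\varphi(j)/j$ over these elements is at most
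\[
\sum_{3\le p\le2m}\frac1p\Big(\frac1p+\frac1h\Big)\le\frac{\pi^2}8-1+\frac{\log(2m)}h\le\frac14
\]
for large $m$. At least $h/2\ge H/5$ of them thus satisfy $\varphi(j)\ge j/2$, and hence $|E_j|\ge m/4$. These form $G$.
\end{proof}

Functions on separated scales can be added. Suppose that $g_k$ satisfies \eqref{eq:scale} with $\Lambda=\Lambda_k$, where $\Lambda_{k+1}\ge2\Lambda_k$. Since $\sum_k\min\{2\Lambda_k^{-\gamma},\Lambda_k^{1-\gamma}|x-y|\}\le C|x-y|^\gamma$, we get
\begin{equation}\label{eq:lacunary}
\Big\|\sum_k\lambda_kg_k\Big\|_{C^\gamma}\le C\sup_k|\lambda_k|.
\end{equation}

For $\gamma<1/2$ there is enough room to prescribe all Riemann sums at once.

\begin{theorem}\label{thm:interp}
Let $\beta\ge0$ and $\gamma\in(0,1)$. If $\beta+2\gamma<1$, then for every real sequence $a_j=O(j^\beta)$ there is a periodic $f\in C^\gamma$ with $\int_0^1f=0$ and $a_j(f)=a_j$ for all $j\in\N$. If $\beta+2\gamma>1$, there is no such $f$ for $a_j=j^\beta$.
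\end{theorem}

\begin{proof}
The last assertion follows from Proposition \ref{prop:upper} with $q=2$ and $H=m$.

Assume $\beta+2\gamma<1$. Choose $\delta>0$ such that $\beta':=\beta+\delta$ satisfies $\beta'+(2+\delta)\gamma<1$. For $d\in\N$ put $\Lambda_d:=8d^{2+\delta}$ and
\[
\phi_d(x):=\frac1{\varphi(d)}\sum_{k\in\Z,\ \gcd(k,d)=1}\psi\big(\Lambda_d(x-k/d)\big).
\]
This function is periodic with mean zero. Distinct fractions with denominators $j$ and $d$ are at least $1/(jd)$ apart, so
\begin{equation}\label{eq:exact}
a_j(\phi_d)=\ind{d\mid j}\qquad\mbox{if }j\le8d^{1+\delta}.
\end{equation}
For arbitrary $j$, we remove the coprimality condition by M\"obius inversion and obtain
\[
a_j(\phi_d)=\frac1{\varphi(d)}\sum_{l\mid d}\mu(d/l)\gcd(j,l)\sum_{r\in\Z}\psi\Big(\frac{\Lambda_dr}{\lcm(j,l)}\Big).
\]
Because $\int\psi=0$, we have $|\sum_r\psi(hr)|\le\int|\psi'|$ for all $h>0$. So for each $\epsilon>0$,
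\begin{equation}\label{eq:leak}
\big|a_j(\phi_d)-\ind{d\mid j}\big|\le Cd^{\epsilon-1}\gcd(j,d).
\end{equation}

Define $b_1,b_2,\dots$ recursively by
\begin{equation}\label{eq:recursion}
a_j=\sum_{d\mid j}b_d+e_j,\qquad e_j:=\sum_{d:\,8d^{1+\delta}<j}b_d\big(a_j(\phi_d)-\ind{d\mid j}\big).
\end{equation}
We claim that $B_j:=\max_{d<j}|b_d|d^{-\beta'}$, with $B_1:=0$, is bounded. For $s>0$,
\[
\sum_{d\le x}\gcd(j,d)d^{s-1}\le\sum_{l\mid j}l\sum_{k\le x/l}(lk)^{s-1}\le C_s\tau(j)x^s.
\]
So \eqref{eq:leak} gives $|e_j|\le CB_j\tau(j)j^{(\beta'+\epsilon)/(1+\delta)}$. M\"obius inversion of \eqref{eq:recursion} then yields
\[
|b_j|\le\sum_{d\mid j}(|a_d|+|e_d|)\le Cj^{\beta'}+CB_j\tau(j)^2j^{(\beta'+\epsilon)/(1+\delta)}.
\]
Take $\epsilon<\delta\beta'$. For large $j$ the last term is at most $B_jj^{\beta'}/2$, and hence $B_{j+1}\le\max\{B_j,C+B_j/2\}$. This proves the claim.

Now set $f:=\sum_db_d\phi_d$. In a dyadic block $m\le d<2m$, the centers of the bumps are more than $1/(4m^2)$ apart, so their supports are disjoint. The block has uniform norm $O(m^{\beta'-1+\epsilon})$ and Lipschitz constant $O(m^{\beta'-1+\epsilon+2+\delta})$. Its $C^\gamma$ norm is therefore $O(m^{\beta'-1+\epsilon+(2+\delta)\gamma})$. For small $\epsilon$ this is summable over the powers of two, so $f\in C^\gamma$. Finally, \eqref{eq:exact} and \eqref{eq:recursion} give $a_j(f)=\sum_db_da_j(\phi_d)=a_j$.
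\end{proof}

\section{Gaussian fluctuations for linear statistics of eigenvalues}\label{sec:linear}

Recall $X_n^f$ from \eqref{eq:X} and the exponents from \eqref{eq:exponents}.

\begin{theorem}\label{thm:positive}
Let $\alpha\in(0,1)$, $\theta>-\alpha$, $\gamma\in(0,1)$ and $f\in C^\gamma$.
\begin{enumerate}[(i)]
\item If $\gamma>\gamma_1$, then $\sigma^2(f)<\infty$, and the conditional finite-dimensional laws of $X_n^f$ given $\calP$ converge in probability to those of $\kappa\calZ^f$. In particular the annealed ones converge.
\item If $\gamma>\gamma_2$, then $X_n^f\aswto\kappa\calZ^f$ in finite-dimensional distributions.
\item If $\gamma>\gamma_3$, then $X_n^f\aswto\kappa\calZ^f$ in $D([0,1])$, and the limit is continuous.
\item If $1\le q<\infty$ and $\gamma>\max\{\gamma_1,\gamma_3-1/q\}$, then $X_n^f\aswto\kappa\calZ^f$ in $L^q([0,1])$.
\end{enumerate}
\end{theorem}

\begin{proof}
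Subtracting $(f(1)-f(0))x$ makes $f$ periodic and changes all $a_j(f)$ by the same constant. This does not affect the hypotheses of Proposition \ref{prop:CLT}. By Proposition \ref{prop:upper}, those four hypotheses hold as soon as, respectively,
\[
\max\{1-2\gamma,\tfrac12-\gamma\},\quad\max\{1-\tfrac32\gamma,\tfrac34-\gamma\},\quad1-\gamma,\quad\max\{1-2\gamma,1-\gamma-\tfrac1q\}
\]
is less than $\alpha/2$. These are the stated conditions. The case $q<2$ of (iv) follows from the case $q=2$, since $\gamma_3-1/2<\gamma_1$.
\end{proof}

The next theorem shows that each of the four statements fails at its critical exponent, and hence at every smaller one. For (iv), use part (i) or part (iv) below, according to which term attains the maximum.

\begin{theorem}\label{thm:negative}
Let $\alpha\in(0,1)$ and $\theta>-\alpha$. Write $f_\gamma(x):=\sum_{l\ge0}2^{-l\gamma}\cos(2\pi2^lx)$ for the Weierstrass function, which belongs to $C^\gamma$.
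\begin{enumerate}[(i)]
\item There are a periodic $f\in C^{\gamma_1}$ and integers $n_k\to\infty$ such that $|X_{n_k}^f(1)|\to\infty$ and $\|X_{n_k}^f\|_{L^1}\to\infty$ in probability.
\item There is a periodic $f\in C^{\gamma_2}$ such that, almost surely, the conditional laws of $X_n^f(1)$ given $\calP$ do not converge.
\item For $f=f_{\gamma_3}$, the laws of $X_n^f$ are not tight in $D([0,1])$. Almost surely, neither are the conditional laws.
\item For $2\le q<\infty$ and $f=f_{\gamma_3-1/q}$, the conclusions of (iii) hold in $L^q([0,1])$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of (i).} Let $g_m$ be given by Proposition \ref{prop:lower} with $\gamma=\gamma_1<1/2$ and $H=m$. Its weights $a_j=a_j(g_m)$ satisfy $|a_j|\ge cm^{\alpha/2}$ on $G$. By Stirling's formula, $\pi_j(r)\ge c/\sqrt m$ when $j,r\in[m,2m]$ and $|j-r|\le\sqrt m$. So for $r\in[m,2m]$,
\[
\Var(a_{N(r)})\ge\sum_{j\in G}\ \sum_{l\in J\text{ even}}(a_j-a_l)^2\pi_j(r)\pi_l(r)\ge cm^\alpha\sum_{j\in G}\pi_j(r).
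\]
For the same reason, $\int_m^{2m}\pi_j(r)\dd r\ge c$ for $j\in G$. Since $|G|\ge m/5$, we conclude that $\sigma^2(g_m)\ge c_0>0$ for all large $m$.

We construct $f$ inductively, starting from $F_0=0$ and $m_0=n_0=1$. At step $k$, choose a large $m_k\ge2m_{k-1}$ with $n_{k-1}\|g_{m_k}\|_\infty\le2^{-k}$. By the parallelogram law, one of the choices $F_k=F_{k-1}\pm g_{m_k}$ has $\sigma^2(F_k)\ge\sigma^2(F_{k-1})+c_0$. As $F_k$ is Lipschitz, Theorem \ref{thm:GW} applies to it. Choose $n_k>n_{k-1}$ such that the laws of $|X_{n_k}^{F_k}(1)|$ and $\|X_{n_k}^{F_k}\|_{L^1}$ are within L\'evy distance $1/k$ of those of $\kappa|\calZ^{F_k}(1)|$ and $\kappa\|\calZ^{F_k}\|_{L^1}$.

The last two variables tend to infinity in probability. Indeed, $\sigma(F_k)\to\infty$, and two applications of Markov's inequality give
\[
\PP(\|\calZ^{F_k}\|_{L^1}\le x)\le2\int_0^1\PP(|\calZ^{F_k}(t)|\le2x)\dd t\le\frac{Cx}{\sigma(F_k)}.
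\]
By \eqref{eq:lacunary}, $f:=\lim_kF_k$ belongs to $C^{\gamma_1}$. Finally $\|X_{n_k}^f-X_{n_k}^{F_k}\|_\infty\le2n_k\|f-F_k\|_\infty\le2$, which proves (i).

\emph{Proof of (ii).} Choose large integers with $m_{k+1}\ge2m_k$ and $m_k\sum_{l>k}m_l^{-\gamma_2}\to0$. Let $g_k$ be given by Proposition \ref{prop:lower} with $\gamma=\gamma_2$, $m=m_k$ and $H=\floor{\sqrt{m_k}}$. By the definition of $\gamma_2$, we have $|a_j(g_k)|\ge b_k:=cm_k^{\alpha/2}$ on $G$. Fix a typical realization of the frequencies, and put
\[
n_k:=\floor{m_k/P_1}+1,\qquad V_k:=X_{n_k}^{g_k}(1).
\]
We first show that
\begin{equation}\label{eq:anti}
\liminf_{k\to\infty}\PP_\calP(|V_k|\ge c_\calP)>0.
\end{equation}

Drop the index $k$ and write $\Delta_u:=a_{u+1}(g)-a_u(g)$. The probabilities $P_1$, $P_2$ and $1-P_1-P_2$ are positive, and $|(n-1)P_1-m|\le1$. So the local limit theorem for the trinomial law gives, for large $m$,
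\[
\PP_\calP(K_{n-1,1}=u,\ K_{n-1,2}=v)\ge c_\calP/m\qquad\mbox{if }u\in J,\ |v-(n-1)P_2|\le\sqrt m.
\]
All but at most two $j\in G$ have $j\pm1\in J$, and then $\Delta_{j-1}=a_j(g)=-\Delta_j$. For each such $j$ and each $v$, at least one $u\in\{j-1,j\}$ satisfies $|\Delta_u-\Delta_v|\ge b$. Hence the event $\{|\Delta_{K_{n-1,1}}-\Delta_{K_{n-1,2}}|\ge b\}$ has conditional probability bounded away from zero.

Condition further on the first $n-1$ balls. The last ball falls into each of the urns $1$ and $2$ with probability at least $P_2$. On the above event, the two resulting values of $S_n(g)$ differ by at least $b$. So one of them is at distance at least $b/2$ from $\EP S_n(g)$. This proves \eqref{eq:anti}.

Next we choose coefficients at random, so that the other terms of $f$ cannot mask $V_k$. On an auxiliary space, let $\lambda_k$ be independent and uniform on $\{-1,0,1\}$. Set
\[
F_k:=\sum_{l\le k}\lambda_lg_l,\qquad f:=\lim_kF_k,\qquad U_k:=X_{n_k}^{F_{k-1}}(1).
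\]
Laws below are taken under $\PP_\calP$ with the coefficients fixed. By \eqref{eq:lacunary}, $f\in C^{\gamma_2}$. By the choice of $m_k$,
\[
X_{n_k}^f(1)=U_k+\lambda_kV_k+o(1).
\]
Moreover, $F_k\to f$ in $C^\gamma$ for $\gamma_1<\gamma<\gamma_2$. So $\sigma(F_k)\to\sigma(f)<\infty$ by \eqref{eq:sigma} and Proposition \ref{prop:upper}. Thus $\nu_k:=\mathcal N(0,\kappa^2\sigma^2(F_{k-1}))$ converges to $\nu:=\mathcal N(0,\kappa^2\sigma^2(f))$.

Let $\lambda_k^*$ be the smallest $\lambda\in\{-1,0,1\}$ that maximizes the L\'evy distance between the law of $U_k+\lambda V_k$ and $\nu_k$. It depends only on the frequencies and on $\lambda_1,\dots,\lambda_{k-1}$. So for almost all coefficients, $\lambda_k=\lambda_k^*$ for infinitely many $k$.

For such coefficients, suppose that the law of $X_n^f(1)$ converges to $\nu$. Along those $k$, the laws of $U_k-V_k$, $U_k$ and $U_k+V_k$ then all converge to $\nu$. So $(U_k,V_k)$ is tight along them, and any limit point $(U,V)$ satisfies
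\[
2\E V^2=\E(U+V)^2+\E(U-V)^2-2\E U^2=0.
\]
This contradicts \eqref{eq:anti}.

By Fubini's theorem, there is one deterministic choice of coefficients for which, almost surely, the conditional law of $X_n^f(1)$ does not converge to $\nu$. By Theorem \ref{thm:positive}(i), it does converge to $\nu$ almost surely along a subsequence. So almost surely it has no limit.

\emph{Proof of (iii) and (iv).} We have $a_j(f_\gamma)=j^{1-\gamma}/(1-2^{-\gamma})$ if $j$ is a power of two, and $a_j(f_\gamma)=0$ otherwise. The centering has small increments:
\[
|\EP(S_l(f_\gamma)-S_{l-1}(f_\gamma))|\le Cl^{1-\gamma}\sum_iP_i\,\PP_\calP(K_{l-1,i}\mbox{ or }K_{l-1,i}+1\mbox{ is a power of two})=o(l^{1-\gamma}).
\]
Here we used dominated convergence, as each probability is $O(l^{-1/2}\log l)$ for fixed $i$.

Let $\xi_j$ be the step at which urn $1$ receives its $j$-th ball, so that $\xi_j/j\to1/P_1$ almost surely. Let $m$ be the largest power of two not exceeding $nP_1/2$. Almost surely, the times $\xi_m/n$ and $\xi_{m+1}/n$ eventually lie in $[1/5,3/5]$, and their difference tends to zero. At these steps the statistic changes by exactly $a_m(f_\gamma)$ and $-a_m(f_\gamma)$. So for large $n$, the process $X_n^{f_\gamma}$ has a jump of size at least $c_\calP n^{\gamma_3-\gamma}$ at each of the two times.

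Let $\gamma=\gamma_3$. In a compact subset of $D([0,1])$, jumps exceeding a given size are uniformly separated in time. So almost surely $X_n^f$ eventually leaves every compact set. This rules out tightness, both conditionally and unconditionally.

Let $\gamma=\gamma_3-1/q$. One such jump gives $\int_{1/n}^1|X_n^f(t)-X_n^f(t-1/n)|^q\dd t\ge c_\calP$. Translations are equicontinuous on compact subsets of $L^q([0,1])$, so the same conclusion follows.
\end{proof}

\begin{remark}\label{rem:GW}
The hypothesis $|a_{i+j}(f)-a_i(f)|\le Cj^\beta$ of \cite{GW} forces $a_{i+1}(f)-a_i(f)$ to be bounded. This fails for $f_\gamma$ for every $\gamma<1$. So no H\"older condition with exponent below one implies that hypothesis.
\end{remark}

\subsection{Comparison with \texorpdfstring{$(0,\theta)$}{(0,theta)}-permutations}\label{sec:ewens}

Let $\alpha=0$ and $\theta>0$, and let $W_j$ be independent Poisson variables with means $\theta/j$. Ben Arous and Dang \cite[Theorem 2.3]{BD} proved that
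\begin{equation}\label{eq:BD}
S_n(f)-\E S_n(f)\Rightarrow\sum_{j=1}^\infty a_j(f)\Big(W_j-\frac\theta j\Big),
\end{equation}
provided that $\sum_ja_j(f)^2/j<\infty$ and, if $\theta<1$, that $|a_j(f)|\to0$ in the Ces\`aro $(C,\theta)$ sense. The regularity conditions they derive from this \cite[Corollaries 1.2--1.4]{BD} require more than one derivative. Our estimates show that less is enough.

\begin{corollary}
For $(0,\theta)$-permutations, \eqref{eq:BD} holds for every periodic $f\in C^\gamma$ with $\max\{1/2,1-\theta\}<\gamma<1$. For each $\gamma<1/2$, there is a periodic $f\in C^\gamma$ for which $S_n(f)-\E S_n(f)$ is not tight.
\end{corollary}

\begin{proof}
Choose $q$ with $1-\gamma<1/q<\min\{\theta,1/2\}$. Proposition \ref{prop:upper} gives $A_q(a(f);m,m)=O(m^{-\delta})$ for some $\delta>0$, so $\sum_ja_j(f)^2/j<\infty$. For $\theta<1$, H\"older's inequality bounds the $n$-th Ces\`aro mean by
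\[
Cn^{-\theta}\sum_{j=1}^n(n-j+1)^{\theta-1}|a_j(f)|\le C\Big(\frac1n\sum_{j=1}^n|a_j(f)|^q\Big)^{1/q}\to0.
\]
For $\gamma<1/2$, apply Theorem \ref{thm:interp} with $a_j\equiv1$. Then $S_n(f)$ is the number of cycles, which is asymptotically normal with variance $\theta\log n$.
\end{proof}

\section{Non-Gaussian fluctuations for linear statistics of eigenvalues}\label{sec:nonGauss}

Below $\gamma_1$, the fluctuations can be carried by the longest cycles.

\begin{theorem}\label{thm:nonGauss}
Let $\alpha\in(0,1)$, $\theta>-\alpha$ and $0<\gamma<\gamma_1$.
\begin{enumerate}[(i)]
\item If $\beta>1-2\gamma$, then $n^{-\beta}(S_n(f)-\EP S_n(f))\to0$ in probability for every $f\in C^\gamma$.
\item If $\alpha/2<\beta<1-2\gamma$, then there is a periodic $f\in C^\gamma$ such that
\[
\frac{S_n(f)-\EP S_n(f)}{n^\beta}\aswto\sum_{i=1}^\infty\varepsilon_iP_i^\beta,
\]
where the $\varepsilon_i$ are independent uniform signs, independent of $\calP$. For this $f$, no $\calP$-measurable centering and scaling of $S_n(f)$ gives a nondegenerate Gaussian quenched limit.
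\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply \eqref{eq:b1} and Proposition \ref{prop:upper} to the dyadic blocks of $a(f)$. As before, a linear part of $f$ only adds a constant to the weights. Since $1-2\gamma>\alpha/2$, the norm of $S_n(f)-\EP S_n(f)$ in $L^2(\Omega_\rho,\PP)$ is at most
\[
C_\rho\sum_{m=2^l\le n}(n/m)^{\alpha/2}m^{1-2\gamma+\epsilon}\le C_\rho n^{1-2\gamma+\epsilon}.
\]
This proves (i), as $\epsilon$ and $\rho$ are arbitrary.

For (ii), Theorem \ref{thm:interp} provides $f$ with mean zero and $a_j(f)=(-1)^jj^\beta$. Thus
\[
n^{-\beta}S_n(f)=\sum_{i=1}^\infty(-1)^{K_{n,i}}(K_{n,i}/n)^\beta.
\]
We have $K_{n,i}/n\to P_i$, and for every finite nonempty $I\subset\N$,
\[
\EP\prod_{i\in I}(-1)^{K_{n,i}}=\Big(1-2\sum_{i\in I}P_i\Big)^n\to0.
\]
So under $\PP_\calP$ the sum of the first $r$ terms converges in law to $\sum_{i\le r}\varepsilon_iP_i^\beta$. This sum is bounded, so its conditional mean tends to zero.

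Since $\beta<1$, we have $\sum_jj^{2\beta}\pi_j(x)\le2(x^{2\beta}+\min\{1,x\})$. By Lemma \ref{lem:moment} and \eqref{eq:count}, the sum of the remaining terms has conditional variance at most
\[
\CP\Big(\sum_{i>r}P_i^{2\beta}+n^{\alpha-2\beta}\Big).
\]
As $2\beta>\alpha$, this vanishes when $n\to\infty$ and then $r\to\infty$. The convergence follows.

The conditional characteristic function of the limit is $\prod_i\cos(tP_i^\beta)$, which has real zeros. So the limit is neither degenerate nor Gaussian, and the last assertion follows from the convergence of types theorem.
\end{proof}

\begin{remark}
The critical exponents concern whole H\"older classes. An individual rough function may still satisfy all the limit theorems, as indicators of arcs do \cite{GW}. The boundary case $\beta=1-2\gamma$ of Theorems \ref{thm:interp} and \ref{thm:nonGauss} is not treated here.
\end{remark}

\end{document}
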